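\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\RW}{\mathrm{RW}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\Dfin}{\mathcal{D}_{\mathrm{fin}}}
\newcommand{\DN}{\mathcal{D}_{\le N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
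\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}

\title{Sliced Wasserstein Distances for Persistence Diagrams:\\
Optimal Distortion and Failure of Negative Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Persistence diagrams are often compared through their projections onto lines. On diagrams with at most $N$ points, the projected and reflected Sliced Wasserstein distances $\SW_p$ and $\RW_p$ are known to dominate the $p$-Wasserstein distance $d_p$ with a constant of order $N^{-2}$. Uribe Castañeda and Petrache asked whether this order can be improved, and for which $p$ the two distances are conditionally negative definite (CND). We answer both questions. For every $p\ge2$, the best constant has order exactly $N^{-(1-1/p)}$, with no logarithmic loss. For $1<p<2$, it is at least $c(p-1)N^{-1/2}$, and the exponent $1/2$ is optimal. The proof treats two point sets as the zeros and the poles of a rational function, and it also gives $d_2\le C(\log N)\,\SW_1$. Moreover, $\SW_p$ and $\RW_p$ are CND only for $p=1$. For $p>1$, no nonconstant continuous function of either distance is a positive definite kernel, and every CND function differs from them by a factor of order at least $N^{1-1/p}$.
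\end{abstract}

\tableofcontents

\section{Introduction}

A kernel on persistence diagrams should be positive definite, and it should keep different diagrams apart. Carrière, Cuturi, and Oudot \cite{CCO} obtained both properties from the Sliced Wasserstein distance $\SW_1$: it is conditionally negative definite (CND), and $\SW_1\ge cN^{-2}d_1$ on the set $\DN$ of diagrams with at most $N$ points. Uribe Castañeda and Petrache \cite{UP} studied the distances $\SW_p$ of all orders, together with reflected variants $\RW_p$ and $d_p^r$. Their Theorems~5.1 and~5.2 give
\[
C_{p,N}\,d_p\le\SW_p\le\kappa_p\,d_p,\qquad
C_{p,N}\,d_p^r\le\RW_p\le\kappa_p^r\,d_p^r\qquad\text{on }\DN,
\]
with sharp constants $\kappa_p,\kappa_p^r\le2$ and with $C_{p,N}$ of order $N^{-2}$. They also showed that the triangle inequality fails for $p>1$, and they certified by interval arithmetic that $\SW_2$ and $\RW_2$ are not CND. They left open the true order of the lower constant and the CND property for $p\notin\{1,2\}$.

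To our knowledge, $N^{-2}$ is the best order in the literature; see the recent account in \cite{Temple}. For clouds of $n$ points and $p=2$, Dym et al.\ \cite{Dym} place the best distortion of sorted projections between orders $\sqrt n$ and $n^2$. Niles-Weed and Shkrob \cite{NWS} obtain a bound linear in the number of atoms, provided that all mass can be transported to a nearest atom. For general probability measures on a ball, the comparison is only of Hölder type, with the exponents found by Carlier, Figalli, Mérigot, and Wang \cite{CFMW} and by Zighem \cite{Zighem}. Those inequalities involve the radius of the ball, whereas ours hold at all scales and use the fact that the masses are integers.

\subsection*{Contributions}

All statements below hold for the reflected distances as well.

\begin{enumerate}
\item \underline{The exact order for $p\ge2$.} The best constant in $\SW_p\ge c_{p,N}\,d_p$ on $\DN$ lies between two absolute multiples of $N^{-(1-1/p)}$. In particular, the distortion of $\SW_2$ has order exactly $\sqrt N$.

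\item \underline{The exact exponent for $1<p<2$.} In this range we have $c_{p,N}\ge c(p-1)N^{-1/2}$, and an example shows that $c_{p,N}\le CN^{-1/2}\log^3N$. Thus the exponent is constant up to $p=2$ and increases afterwards.

\item \underline{A logarithmic bound for the kernel distance.} We have $d_2\le C(\log N)\,\SW_1$, and hence the same bound for the bottleneck distance.

\item \underline{The CND property holds only for $p=1$.} The threshold $p^*\in(1,1.2]$ suggested by the experiments of \cite{UP} is in fact $1$. For $p>1$, a single sequence of diagrams converges in $\SW_p$ to every diagram, so no nonconstant continuous function of $\SW_p$ is positive definite.

\item \underline{The size of the failure.} The best metric approximates $\SW_p$ on $\DN$ within a factor of order $N^{1-1/p}$. No CND function does better, and $\SW_1$ attains this order up to $(\log N)^{1-1/p}$.
\end{enumerate}

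For $1\le p<2$, our two bounds on $c_{p,N}$ differ by a power of $\log N$, and we do not close this gap.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up the distances and states the classical results that we need. Section~\ref{sec:cnd} settles the CND question. Section~\ref{sec:equiv}, which is independent of it, contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:approx} combines the two.

\section{Preliminaries}
\label{sec:prelim}

The definitions in this section are those of \cite{UP}, written so that the projected and reflected cases can be handled together. All finite sets are multisets, and unions add multiplicities. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Subscripts list the parameters on which $C$ may depend. The symbols $\E$, $\mathbb{P}$, and $\|\cdot\|_p$ refer to the uniform probability measure on the angles $\theta\in\R/2\pi\Z$.

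\subsection{Distances between point sets and between diagrams}

We identify $\R^2$ with $\CC$ and set $\pi_\theta z\coloneqq\re(e^{-i\theta}z)$. For finite sets $X,Y$ of equal cardinality, let
\[
W_p(X,Y)\coloneqq\min_{s:X\to Y\text{ bijection}}\Bigl(\sum_{x\in X}|x-s(x)|^p\Bigr)^{1/p},
\qquad
\Sigma_p(X,Y)\coloneqq\bigl(\E\,W_p(\pi_\theta X,\pi_\theta Y)^p\bigr)^{1/p},
\]
and define $W_\infty$ with a maximum. By Birkhoff's theorem, $W_p(X,Y)$ is the Wasserstein distance between the counting measures $\nu_X$ and $\nu_Y$. We use the same symbol for general measures of equal mass. Adding the same points to $X$ and $Y$ increases neither $W_p$ nor $\Sigma_p$.

A \emph{diagram} is a finite, possibly empty, subset of $\{(b,d):b<d\}$, and $\Dfin$ is the set of diagrams. The distance $d_p(A,B)$ is the least $\ell^p$ cost of a partial matching between $A$ and $B$. Here lengths are measured in the maximum norm, and an unmatched point pays its distance to the diagonal $\Delta$. Let $\pi_\Delta$ be the orthogonal projection onto $\Delta$ and $r_\Delta$ the reflection across it. The distance $d_p^r(A,B)$ is defined like $W_p(A\cup r_\Delta B,B\cup r_\Delta A)$, but with the maximum norm. We have $d_p\le d_p^r$ \cite[Theorem~3.6]{UP}.

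\begin{definition}[\textbf{The two sliced distances}]
\label{def:S}
Let $(\sS_p,\sd_p,\iota)$ stand for either $(\SW_p,d_p,\pi_\Delta)$ or $(\RW_p,d_p^r,r_\Delta)$. For $p\in[1,\infty)$ and $A,B\in\Dfin$,
\[
\sS_p(A,B)\coloneqq\Sigma_p(P,Q),\qquad P\coloneqq A\cup\iota B,\quad Q\coloneqq B\cup\iota A .
\]
\end{definition}

In both cases,
\begin{equation}\label{eq:dW}
\sd_p(A,B)\le W_p(P,Q).
\end{equation}
This is immediate for $d_p^r$. For $d_p$, a bijection $P\to Q$ induces a partial matching of no greater cost.

\subsection{Transport on the line}

For a finite set $X\subset\R$, let $F_X(t)\coloneqq\#\{x\in X:x\le t\}$. On the line, the increasing matching is optimal for every $p\in[1,\infty]$, and $W_1(X,Y)=\int|F_X-F_Y|$. Common points therefore do not affect $W_1$. For $p>1$, however, they can split a long move into short ones. The next lemma is a discrete form of \cite[Lemma~4.1]{Zighem}.

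\begin{lemma}[\textbf{Transport through common points}]
\label{lem:relay}
Let $X,Y,Z\subset\R$ be finite, with $|X|=|Y|$, and let $\eta>0$. Suppose that $|F_X(t)-F_Y(t)|\le\#(Z\cap(t,t+\eta])$ for all $t$. Then, for every $p\in[1,\infty)$,
\[
W_\infty(X\cup Z,Y\cup Z)\le\eta,\qquad W_p(X\cup Z,Y\cup Z)^p\le\eta^{p-1}W_1(X,Y).
\]
\end{lemma}

\begin{proof}
We have $F_{X\cup Z}(t)\le F_Y(t)+F_Z(t+\eta)\le F_{Y\cup Z}(t+\eta)$, and likewise with $X$ and $Y$ exchanged. Hence all moves of the increasing matching have length at most $\eta$. Their lengths add up to $W_1(X,Y)$.
\end{proof}

\subsection{Classical results}

Let $H^2$ be the Hardy space of the unit disc. We identify $f\in H^2$ with its boundary function $\theta\mapsto f(e^{i\theta})$, so that $\E f=f(0)$. For $h>0$, set
\[
k_h(\tau)\coloneqq\frac{\tau}{\tau^2+h^2},\qquad q_h(\tau)\coloneqq\frac{h}{\tau^2+h^2}.
\]

\begin{enumerate}[label=(F\arabic*)]
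\item\label{F:sch} \emph{(Schoenberg; \cite[Ch.~3]{BCR}.)} A symmetric function $f$ with $f(x,x)=0$ is called CND if $\sum_{i,j}a_ia_jf(x_i,x_j)\le0$ whenever $\sum_ia_i=0$. This holds if and only if $f(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for a map $\Phi$ into a Hilbert space. In particular, $\sqrt f$ then satisfies the triangle inequality.

\item\label{F:riesz} \emph{(M.~Riesz and Kolmogorov; \cite[Ch.~III]{Garnett}.)} Every real function in $L^2$ with mean zero is the real part of a unique $f\in H^2$ with $f(0)=0$. For such $f$, $1<p\le2$, and $\lambda>0$,
\[
\|f\|_p\lesssim\frac{\|\re f\|_p}{p-1},\qquad
\mathbb{P}(|\im f|>\lambda)\lesssim\frac{\|\re f\|_1}{\lambda}.
\]

\item\label{F:weak} \emph{(Weak type on the line; \cite[Ch.~5]{Grafakos}.)} The Hilbert transform on $\R$ is of weak type $(1,1)$. It maps $q_h$ to $k_h$, and $\int q_h=\pi$. Hence, for finite sums with real $c_j,t_j$, the set $\{t:|\sum_jc_jk_{h_j}(t-t_j)|>\lambda\}$ has length $\lesssim\lambda^{-1}\sum_j|c_j|$.

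\item\label{F:str} \emph{(Strassen \cite{Strassen}.)} Let $\mu,\nu$ be compactly supported positive measures on $\R^2$ of equal finite mass, with $\int\phi\,\dd\mu\le\int\phi\,\dd\nu$ for all smooth convex $\phi$. Then they have a martingale coupling. Computing its cost gives $W_2(\mu,\nu)^2\le\int|z|^2\,\dd(\nu-\mu)$.

\item\label{F:et} \emph{(Erd\H{o}s--Tur\'an; \cite[Ch.~2]{KN}.)} For $y_1,\dots,y_n\in\R/\Z$, an arc $I$, and an integer $M\ge1$,
\[
\bigl|\#\{l:y_l\in I\}-n|I|\bigr|\lesssim\frac nM+\sum_{j=1}^M\frac1j\Bigl|\sum_{l=1}^ne^{2\pi ijy_l}\Bigr|.
\]
\end{enumerate}

\section{Failure of the CND property for every $p>1$}
\label{sec:cnd}

The distance $\sS_1$ is CND, by \cite{CCO} in the projected case and by \cite[Lemma~6.3]{UP} in the reflected one. We show that no other order has this property. The first theorem needs only \ref{F:sch} and the near-diagonal diagrams with which \cite[Section~4]{UP} refutes the triangle inequality. The second shows that no continuous change of scale repairs the failure.

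\begin{theorem}[\textbf{No power of $\SW_p$ or $\RW_p$ is CND}]
\label{thm:three}
For all $p\in(1,\infty)$ and $\alpha>0$, there are three single-point diagrams on which $\sS_p^\alpha$ is not CND.
\end{theorem}

\begin{theorem}[\textbf{One sequence converges to every diagram}]
\label{thm:collapse}
Let $p\in(1,\infty)$. Then the following hold.
\begin{enumerate}
\item There are diagrams $B_N\in\DN$ such that $\sS_p(A,B_N)\lesssim_{A,p}N^{-(1-1/p)}$ for every $A\in\Dfin$.
\item Let $\Phi$ map $\Dfin$ into a metric space, and suppose that $\sS_p(A,A_n)\to0$ implies $\Phi(A_n)\to\Phi(A)$. Then $\Phi$ is constant.
\item If $\phi:[0,\infty)\to\R$ is continuous at $0$ and $\phi\circ\sS_p$ is positive definite or CND on $\Dfin$, then $\phi$ is constant.
\end{enumerate}
\end{theorem}

\paragraph{Strategy of the proofs.}
A point $x$ of small persistence almost coincides with $\iota x$, so it acts as a common point of $P$ and $Q$. One such point lowers the cost of a transport by a fixed amount. Many of them, spread along the whole diagonal, make every transport almost free.

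\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $z=(-1,1)$ and $X_{t,\varepsilon}=\{(t,t+\varepsilon)\}$. Write $a=\pi_\theta z$, $b=\pi_\theta\iota z$, and $c=\pi_\theta(t,t)$. There are two matchings in each direction, so, as $\varepsilon\to0^+$,
\[
\sS_p(\{z\},X_{t,\varepsilon})^p\to K(t)\coloneqq\E\min\bigl\{|a-b|^p,\ |a-c|^p+|c-b|^p\bigr\}.
\]
By dominated convergence, $K(t)\to\E|a-b|^p$ as $t\to\infty$. For $t=1$, the points $z$, $\iota z$, and $(t,t)$ are not collinear. Hence $c$ lies strictly between $a$ and $b$ for a nonempty open set of angles, and $p>1$ gives $K(1)<\E|a-b|^p$. Fix $t$ with $K(t)>K(1)$. Matching each point $x$ with $\iota x$ shows that $\sS_p(X_{t,\varepsilon},X_{1,\varepsilon})\le4\varepsilon$. For small $\varepsilon$, the function $\sS_p^{\alpha/2}$ therefore violates the triangle inequality on $\{z\}$, $X_{1,\varepsilon}$, $X_{t,\varepsilon}$, and \ref{F:sch} applies.
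\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $t_1<\dots<t_N$ divide $\R$ into $N+1$ intervals of equal mass for the probability density $\frac1{2p}(1+|t|)^{-1-1/p}$. An interval of mass $\beta$ contains at least $N\beta-1$ of these numbers. Set $Z=\{(t_k,t_k)\}_{k\le N}$ and $B_N=\{(t_k,t_k+N^{-2})\}_{k\le N}$. The points of $B_N$ and of $\iota B_N$ are within $N^{-2}$ of the corresponding points of $Z$, so
\[
\sS_p(A,B_N)\le\Sigma_p(A\cup Z,\iota A\cup Z)+2/N .
\]
In the rest of the proof, constants may depend on $A$ and $p$. Let $A\cup\iota A$ lie in the disc $\{|z|\le L\}$, and fix $\theta$ with $s\coloneqq|\cos\theta+\sin\theta|>0$. If $|\tau|\le L$ and $0<\eta\le1$, then the numbers $t$ with $\pi_\theta(t,t)\in(\tau,\tau+\eta]$ form an interval of length $\eta/s$ on which $|t|\le(L+1)/s$. The density is at least $cs^{1+1/p}$ there, so this interval contains at least $cN\eta s^{1/p}-1$ of the $t_k$. Take $\eta=(|A|+1)/(cNs^{1/p})$. If $\eta\le1$, Lemma~\ref{lem:relay} gives
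\[
W_p\bigl(\pi_\theta(A\cup Z),\pi_\theta(\iota A\cup Z)\bigr)^p\le C\eta^{p-1}.
\]
If $\eta>1$, the same bound holds because the left side is at most $|A|(2L)^p$. Since $\E s^{-(p-1)/p}<\infty$, item~(1) follows.

In item~(2), the sequence $\Phi(B_N)$ converges to $\Phi(A)$ for every $A$, so $\Phi$ is constant. In item~(3), there is a map $\Phi$ into a Hilbert space such that $\|\Phi(A)-\Phi(B)\|^2$ equals $2\phi(0)-2\phi(\sS_p(A,B))$ or $\phi(\sS_p(A,B))$, respectively. By item~(2), this map is constant. Since $\sS_p$ takes every value in $[0,\infty)$, by scaling, so is $\phi$.
\end{proof}

\section{The order of the metric equivalence}
\label{sec:equiv}

We now turn to the main result. For $N\ge2$, let $c_{p,N}$ be the largest number such that $c_{p,N}\,\sd_p\le\sS_p$ on $\DN$.

\begin{theorem}[\textbf{The optimal lower constant}]
\label{thm:main}
In both the projected and the reflected case, the following hold with absolute implied constants.
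\begin{enumerate}
\item If $2\le p<\infty$, then $c_{p,N}\asymp N^{-(1-1/p)}$.
\item If $1<p<2$, then $(p-1)N^{-1/2}\lesssim c_{p,N}\lesssim N^{-1/2}\log^3N$.
\item If $p=1$, then $N^{-1/2}/\log N\lesssim c_{1,N}\lesssim N^{-1/2}\log^3N$.
\end{enumerate}
\end{theorem}

The lower bounds come from an inequality in which the number of points does not appear. Let $P=\{a_1,\dots,a_n\}$ and $Q=\{b_1,\dots,b_n\}$ be any finite sets in $\CC$. For $\theta\in[0,\pi)$, let $\delta_j(\theta)$ be the signed displacement of $\pi_\theta a_j$ in the increasing matching from $\pi_\theta P$ to $\pi_\theta Q$, with ties broken by index. Extend it by $\delta_j(\theta+\pi)=-\delta_j(\theta)$. These functions are measurable, and
\begin{equation}\label{eq:delta}
\{\pi_\theta a_j+\delta_j(\theta)\}_{j\le n}=\pi_\theta Q,\qquad
\sum_j\|\delta_j\|_p^p=\Sigma_p(P,Q)^p,\qquad
|\delta_j|\le W_2(P,Q).
\end{equation}
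The last bound holds because $\sum_j\delta_j(\theta)^2=W_2(\pi_\theta P,\pi_\theta Q)^2\le W_2(P,Q)^2$.

\begin{theorem}[\textbf{A planar matching from the matchings of the projections}]
\label{thm:planar}
For all $P,Q$ as above and $1<p\le2$,
\[
W_2(P,Q)\lesssim T\coloneqq\frac1{p-1}\sum_{j=1}^n\|\delta_j\|_p .
\]
\end{theorem}

\begin{corollary}[\textbf{$\SW_1$ and $\RW_1$ dominate $d_2$ up to a logarithm}]
\label{cor:log}
Let $N\ge2$ and $A,B\in\DN$, and let $P,Q$ be as in Definition~\ref{def:S}. Then $\sd_2(A,B)\le W_2(P,Q)\lesssim(\log N)\,\sS_1(A,B)$.
\end{corollary}

\paragraph{Strategy of the proofs.}
We encode the two sets by the rational function
\[
R(z)\coloneqq\prod_{j=1}^n\frac{z-b_j}{z-a_j}.
\]
Its zeros can be matched cheaply with its poles if $R$ is close to $1$ outside a small set (Lemma~\ref{lem:rational}). For fixed $z$, the number $\log R(z)$ is the value at the origin of a holomorphic function on the disc, whose exponential on the boundary involves only the projections of $P$, $Q$, and $z$. We add a correction that vanishes at the origin and cancels the nonintegrable tails of these boundary values (Lemma~\ref{lem:corrected}); this step avoids the logarithmic loss. Because the masses are integers, the imaginary part on the boundary is mostly close to $2\pi\Z$. As a result, $R(z)$ can be far from $1$ only if errors arrive at $z$ from transversal directions (Lemma~\ref{lem:rigid}). A change of variables, as in the planar Loomis--Whitney inequality, bounds the set of such $z$. Subsection~\ref{subsec:aux} contains the three lemmas, Subsection~\ref{subsec:lower} the lower bounds, and Subsection~\ref{subsec:examples} the examples.

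\subsection{Auxiliary lemmas}
\label{subsec:aux}

The first lemma combines the classical length--area method with Strassen's theorem. We write $\dd A$ for area measure.

\begin{lemma}[\textbf{Matching zeros with poles}]
\label{lem:rational}
We have
\[
W_2(P,Q)^2\lesssim I\coloneqq\int_{\{|R-1|\ge1/2\}}\bigl(1+\bigl|\log|R|\bigr|\bigr)\,\dd A .
\]
\end{lemma}

\begin{proof}
Removing common points leaves $R$ unchanged and does not decrease $W_2$. We may thus assume that $P$ and $Q$ are disjoint and nonempty, so that $R$ has degree $n\ge1$. Since $R(\infty)=1$, each $\omega\in\CC\setminus\{1\}$ has $n$ preimages in $\CC$, counted with multiplicity. Let $\nu_\omega$ be their counting measure. For $r\ne1$, let $\bar\nu_r$ be the average of $\nu_\omega$ over the circle $|\omega|=r$; it has compact support.

\textbf{$\blacktriangleright$ Step 1.} Transport between two level sets.

Away from $1$ and the finitely many critical values of $R$, set $g(\omega)\coloneqq\sum_{R(z)=\omega}|R'(z)|^{-2}$. Changing variables gives
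\[
\int_{\{|\omega-1|\ge1/2\}}g\,\dd A=\operatorname{area}\{|R-1|\ge1/2\}\le I .
\]
By Fubini's theorem in polar coordinates, we can choose $r\in(\frac14,\frac12)$, $r'\in(2,4)$, and $\alpha\in(\frac\pi2,\frac{3\pi}2)$ with the following property. The union $\Gamma$ of the circles $|\omega|=r$ and $|\omega|=r'$ and the segment $[re^{i\alpha},r'e^{i\alpha}]$ contains no critical value, and $\int_\Gamma g\,|\dd\omega|\lesssim I$.

A simple path in $\Gamma$ from $\omega$ to $\omega'$ has $n$ lifts under $R$, which match the preimages of $\omega$ with those of $\omega'$. Together they form a path in $\CC^n$ with speed $\sqrt g$. Therefore
\[
W_2(\nu_\omega,\nu_{\omega'})^2\le\Bigl(\int_\Gamma\sqrt g\Bigr)^2\le\operatorname{length}(\Gamma)\int_\Gamma g\lesssim I .
\]
Averaging these couplings gives $W_2(\bar\nu_r,\bar\nu_{r'})^2\lesssim I$.

\textbf{$\blacktriangleright$ Step 2.} Transport from the zeros and poles to the level sets.

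The Laplacian of $\log|R-\omega|$, in the sense of distributions, is $2\pi(\nu_\omega-\nu_P)$. The average of this function over $|\omega|=r$ is $\max\{\log|R|,\log r\}$. Hence the functions $U\coloneqq\log^+(r/|R|)$ and $U'\coloneqq\log^+(|R|/r')$ have Laplacians $2\pi(\bar\nu_r-\nu_Q)$ and $2\pi(\bar\nu_{r'}-\nu_P)$, respectively. They are nonnegative and compactly supported, and their integrals are at most $I$. For smooth $\phi$, we get
\[
\int\phi\,\dd(\bar\nu_r-\nu_Q)=\frac1{2\pi}\int(\phi_{xx}+\phi_{yy})\,U\,\dd A .
\]
This is nonnegative when $\phi$ is convex, and it is at most $2I/\pi$ when $\phi(z)=|z|^2$. By \ref{F:str}, we have $W_2(\nu_Q,\bar\nu_r)^2\le I$. In the same way, $W_2(\nu_P,\bar\nu_{r'})^2\le I$. The triangle inequality completes the proof.
\end{proof}

Fix $\eta_0\coloneqq10^{-3}$. For $F\in H^2$, define a function on the circle by
\[
\mathcal{E}(F)\coloneqq|\re F|+\one\{\dist(\im F,2\pi\Z)>2\eta_0\}.
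\]
The weight in the next lemma allows $\mathcal E(F)$ to be arbitrarily large near one direction.

\begin{lemma}[\textbf{One direction can be ignored}]
\label{lem:rigid}
There is an absolute constant $\varepsilon_0>0$ with the following property. If $F\in H^2$ is even and $\E_\theta\bigl[|\sin(\theta-\varphi)|\,\mathcal E(F)(\theta)\bigr]<\varepsilon_0$ for some angle $\varphi$, then $|e^{F(0)}-1|<1/2$.
\end{lemma}

\begin{proof}
After a rotation, $\varphi=0$. Write $F(0)=u+iv$ and set
\[
G(w)\coloneqq\frac{w-w^{-1}}{2i}\bigl(F(w)-iv\bigr)-iu\,\frac{w+w^{-1}}2 .
\]
The two poles at $0$ cancel, so $G\in H^2$. Since $G$ is odd, $G(0)=0$. On the circle,
\[
\re G=\sin\theta\,\re F,\qquad \im G=\sin\theta\,(\im F-v-u\cot\theta).
\]
Thus \ref{F:riesz} gives $\mathbb P(|\im G|>\eta_0^2)\lesssim\varepsilon_0/\eta_0^2$. The set where $|\sin\theta|<\eta_0$ has probability at most $\eta_0$. The set where $|\sin\theta|\ge\eta_0$ and $\dist(\im F,2\pi\Z)>2\eta_0$ has probability at most $\varepsilon_0/\eta_0$. Choose $\varepsilon_0$ so that these three sets have total probability at most $2\eta_0$.

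Outside them, $v+u\cot\theta$ is within $3\eta_0$ of $2\pi\Z$, so its cosine is at least $1-\eta_0$. The variable $\cot\theta$ has the standard Cauchy distribution, with characteristic function $e^{-|u|}$. Hence
\[
e^{-|u|}\cos v=\E\cos(v+u\cot\theta)\ge(1-2\eta_0)(1-\eta_0)-2\eta_0\ge1-5\eta_0 .
\]
Both $e^{-|u|}$ and $\cos v$ are then at least $1-5\eta_0$, and
\[
|e^{u+iv}-1|\le|e^u-1|+|e^{iv}-1|\le6\eta_0+\sqrt{10\eta_0}<1/2 .\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{A corrected logarithm}]
\label{lem:corrected}
Let $1<p\le2$. There is a measurable function $\Psi(\theta,t)$ with values in $[0,\infty]$ such that the following hold.
\begin{enumerate}
\item $\E_\theta\int_\R\Psi(\theta,t)\,\dd t\lesssim T$.
\item For each $z\notin P\cup Q$, there is an even $F_z\in H^2$ with $e^{F_z(0)}=R(z)$ and $\mathcal E(F_z)(\theta)\le\Psi(\theta,\pi_\theta z)$ for almost every $\theta$.
\end{enumerate}
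\end{lemma}

\begin{proof}
Set $h_j\coloneqq\|\delta_j\|_p$. Sums and products without limits run over the indices with $h_j>0$. Each $\delta_j$ is bounded and has mean zero, so $\delta_j=\re f_j$ for a unique $f_j\in H^2$ with $f_j(0)=0$. By uniqueness, $f_j$ is odd. Writing $\tau_j\coloneqq t-\pi_\theta a_j$, define
\begin{align*}
E(\theta,t)&\coloneqq\sum_j\Bigl|\log\Bigl|1-\frac{\delta_j}{\tau_j}\Bigr|+\delta_j\,k_{h_j}(\tau_j)\Bigr|+3\sum_j|f_j|\,q_{h_j}(\tau_j),\\
V(\theta,t)&\coloneqq\sum_j(\im f_j)\,k_{h_j}(\tau_j),\\
\Psi(\theta,t)&\coloneqq(1+\eta_0^{-1})E+\one\{|V|>\eta_0\}+\sum_j\one\{|\tau_j|\le|\delta_j|\},
\end{align*}
with $E=\infty$ where a logarithm is undefined.

\textbf{$\blacktriangleright$ Step 1.} The integral of $\Psi$.

The function $\log|1-1/\tau|+k_1(\tau)$ has only logarithmic singularities and is $O(\tau^{-2})$ at infinity, so it is integrable on $\R$. For $\delta\ne0$ and $h>0$, scaling and a direct computation give
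\[
\int_\R\Bigl|\log\Bigl|1-\frac\delta\tau\Bigr|+\delta\,k_{|\delta|}(\tau)\Bigr|\,\dd\tau\lesssim|\delta|,
\qquad
\int_\R|k_{|\delta|}-k_h|\,\dd\tau=2\Bigl|\log\frac{|\delta|}h\Bigr| .
\]
Using these bounds for $E$ and \ref{F:weak} for $V$, we obtain, with $0\log0=0$,
\[
\int_\R\Psi(\theta,t)\,\dd t\lesssim\sum_j\Bigl(|f_j|+|\delta_j|\,\Bigl|\log\frac{|\delta_j|}{h_j}\Bigr|\Bigr).
\]
By \ref{F:riesz}, $\E|f_j|\lesssim h_j/(p-1)$. Since $x|\log x|\le1+x^p/(p-1)$ for $x\ge0$, the second term has mean at most $h_j+h_j/(p-1)$. This proves item~(1).

\textbf{$\blacktriangleright$ Step 2.} The logarithm.

Fix $z\notin P\cup Q$, and from now on take $t=\pi_\theta z$. With $\Log$ the principal value, let
\[
L(w)\coloneqq\Log R(z)+\sum_{j=1}^n\Log\Bigl(1+w^2\,\frac{\bar z-\bar b_j}{z-b_j}\Bigr)-\sum_{j=1}^n\Log\Bigl(1+w^2\,\frac{\bar z-\bar a_j}{z-a_j}\Bigr).
\]
This function is even, and it belongs to $H^2$ because its $k$-th Taylor coefficient is $O(1/k)$. For $w=e^{i\theta}$ and $v\in\CC$, we have $v+w^2\bar v=2w\,\pi_\theta v$. By \eqref{eq:delta}, for almost every $\theta$,
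\begin{equation}\label{eq:boundary}
e^{L}=\prod_{j=1}^n\frac{\pi_\theta(z-b_j)}{\pi_\theta(z-a_j)}=\prod_j\Bigl(1-\frac{\delta_j}{\tau_j}\Bigr).
\end{equation}

\textbf{$\blacktriangleright$ Step 3.} The correction.

With $v_j\coloneqq z-a_j$, set
\[
\gamma_j(w)\coloneqq\frac{2w}{(1+2h_j/|v_j|)\,v_j+w^2\bar v_j},\qquad F_z\coloneqq L+\sum_jf_j\gamma_j .
\]
Each $\gamma_j$ is odd and holomorphic near the closed disc. Hence $F_z\in H^2$ is even, and $e^{F_z(0)}=e^{L(0)}=R(z)$.

On the circle, $\gamma_j=1/(\tau_j+h_j\xi_j)$, where $\xi_j\coloneqq e^{-i\theta}v_j/|v_j|$ has modulus $1$. Since $\tau_j=|v_j|\re\xi_j$, we have $|\tau_j+h_j\xi_j|^2\ge\tau_j^2+h_j^2$. It follows that $|\gamma_j-1/(\tau_j+ih_j)|\le2q_{h_j}(\tau_j)$. As $1/(\tau+ih)=k_h(\tau)-iq_h(\tau)$, this gives
\begin{equation}\label{eq:gamma}
|\gamma_j-k_{h_j}(\tau_j)|\le3q_{h_j}(\tau_j).
\end{equation}
By \eqref{eq:boundary} and \eqref{eq:gamma}, we have $|\re F_z|\le E$. If $|\tau_j|>|\delta_j|$ for all indices in the last product of \eqref{eq:boundary}, then that product is positive. In this case $\im L\in2\pi\Z$, and \eqref{eq:gamma} gives $\dist(\im F_z,2\pi\Z)\le|V|+E$. Thus this distance can exceed $2\eta_0$ only if $E>\eta_0$, or $|V|>\eta_0$, or $|\tau_j|\le|\delta_j|$ for one of these indices. This proves item~(2).
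\end{proof}

\subsection{Proofs of the lower bounds}
\label{subsec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let $\Psi$ and $F_z$ be given by Lemma~\ref{lem:corrected}, and set $\psi(z)\coloneqq\E_\theta\Psi(\theta,\pi_\theta z)$. Let $z\notin P\cup Q$ satisfy $|R(z)-1|\ge1/2$. By Lemma~\ref{lem:rigid},
\begin{equation}\label{eq:broad}
\E_\theta\bigl[|\sin(\theta-\varphi)|\,\Psi(\theta,\pi_\theta z)\bigr]\ge\varepsilon_0\qquad\text{for every }\varphi .
\end{equation}
In particular, $\psi(z)\ge\varepsilon_0$. Moreover, $\bigl|\log|R(z)|\bigr|=|\E\re F_z|\le\psi(z)$. Multiplying \eqref{eq:broad} by $\Psi(\varphi,\pi_\varphi z)$ and averaging over $\varphi$, we get
\[
1+\bigl|\log|R(z)|\bigr|\lesssim\varepsilon_0\,\psi(z)\le\E_\theta\E_\varphi\bigl[|\sin(\theta-\varphi)|\,\Psi(\theta,\pi_\theta z)\,\Psi(\varphi,\pi_\varphi z)\bigr].
\]
The linear map $z\mapsto(\pi_\theta z,\pi_\varphi z)$ has Jacobian $|\sin(\theta-\varphi)|$. By Tonelli's theorem, the integral of the right side over $\CC$ is therefore $\bigl(\E_\theta\int_\R\Psi\,\dd t\bigr)^2\lesssim T^2$. Lemma~\ref{lem:rational} now gives $W_2(P,Q)^2\lesssim T^2$.
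\end{proof}

By Hölder's inequality and \eqref{eq:delta}, we have $\sum_j\|\delta_j\|_p\le n^{1-1/p}\Sigma_p(P,Q)$. For $p>2$, we apply Theorem~\ref{thm:planar} with exponent $2$ and use $\|\delta_j\|_2\le\|\delta_j\|_p$. Altogether,
\begin{equation}\label{eq:W2}
W_2(P,Q)\lesssim\max\Bigl\{1,\frac1{p-1}\Bigr\}\,n^{1-1/p}\,\Sigma_p(P,Q)\qquad(1<p<\infty).
\end{equation}
We also record a direct consequence of \eqref{eq:delta}:
\begin{equation}\label{eq:interp}
\Sigma_p(P,Q)^p\le W_2(P,Q)^{p-1}\,\Sigma_1(P,Q).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
The first inequality is \eqref{eq:dW}. Suppose that $W\coloneqq W_2(P,Q)>0$. For $1<p\le2$, \eqref{eq:W2} and \eqref{eq:interp} give $W^p\lesssim(p-1)^{-p}(2N)^{p-1}W^{p-1}\sS_1(A,B)$. Take $p=1+1/\log(2N)$ and divide by $W^{p-1}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
By \eqref{eq:dW}, it suffices to bound $W_p(P,Q)$, where $n\le2N$. If $p\ge2$, then $W_p\le W_2$, and \eqref{eq:W2} gives item~(1). If $1\le p<2$, then $W_p\le n^{1/p-1/2}W_2$. Item~(2) then follows from \eqref{eq:W2}, and item~(3) from Corollary~\ref{cor:log}.
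\end{proof}

\subsection{Sharpness}
\label{subsec:examples}

We build the examples in the plane and then turn them into diagrams.

\begin{lemma}[\textbf{From point sets to diagrams}]
\label{lem:transfer}
Let $X,Y\subset\R^2$ be distinct sets of at most $N$ points whose second coordinates agree as multisets. Then $c_{p,N}\le2\sqrt2\,\Sigma_p(X,Y)/W_p(X,Y)$.
\end{lemma}

\begin{proof}
Rotate the plane so that horizontal lines become orthogonal to $\Delta$. Then translate the two sets so far above $\Delta$ that an optimal partial matching leaves no point unmatched. The resulting diagrams satisfy $\sd_p(A,B)\ge d_p(A,B)\ge W_p(X,Y)/\sqrt2$. Since $\pi_\Delta A=\pi_\Delta B$, we have $\SW_p(A,B)\le\Sigma_p(X,Y)$. Since $r_\Delta$ is an isometry, we have $\RW_p(A,B)^p\le\Sigma_p(A,B)^p+\Sigma_p(r_\Delta B,r_\Delta A)^p=2\,\Sigma_p(X,Y)^p$.
\end{proof}

For $p\ge2$, we will move one point inside a circle of common points. This is a discrete variant of the example in \cite[Section~4.2]{Zighem}; for point clouds and $p=2$, the obstruction of order $\sqrt n$ is in \cite{Dym}.

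For $p<2$, we move many points. Lattices have small average discrepancy with respect to half-planes \cite{BeckChen}, and discrepancy was applied to sliced distances of order $1$ in \cite{NWS}. For $p>1$, we must also handle the nearly rational directions, in which the discrepancy is large. A projective map turns the lines of each direction into the lines through one point, and we place many common points there. A continuous fan with common mass at a single center appears in \cite[Section~4.1]{Zighem}.

\begin{proposition}[\textbf{A checkerboard in perspective}]
\label{prop:board}
For every integer $m\ge2$, there are sets $X,Y,Z\subset\R^2$ such that $X$ and $Y$ have the same multiset of second coordinates, $|X\cup Z|\lesssim m^2\log^2m$, and, for $1\le p\le2$,
\[
W_p(X\cup Z,Y\cup Z)\ge\tfrac14m^{2/p-1},\qquad
\Sigma_p(X\cup Z,Y\cup Z)\lesssim m^{2/p-2}\log^2m .
\]
\end{proposition}

\begin{proof}
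Consider the points $x_{k,l}\coloneqq(k/l,m/l)$ for integers $1\le k\le2m$ and $m<l\le2m$. Let $X$ consist of those with $k+l$ even, and $Y$ of the others. Each row contains $m$ points of each set. All these points lie in $[0,2]\times[\frac12,1]$, at mutual distances at least $1/(4m)$. The set $Z$ will lie on the horizontal axis. Hence each of the $m^2$ points of $X$ must move by at least $1/(4m)$, which gives the bound on $W_p$.

\textbf{$\blacktriangleright$ Step 1.} The discrepancy of a half-plane.

Let $|\theta|<\pi/2$ and $t\in\R$, and set $D\coloneqq(F_{\pi_\theta X}-F_{\pi_\theta Y})(t\cos\theta)$. With $c\coloneqq-m\tan\theta$, the condition $\pi_\theta x_{k,l}\le t\cos\theta$ reads $k\le tl+c$. Row $l$ contributes $\frac12(-1)^l\bigl((-1)^{\lfloor tl+c\rfloor}-1\bigr)$ to $D$ if $1\le tl+c<2m$, and it contributes $0$ otherwise. The rows of the first kind form an interval $J$ with $|J|\le\min\{m,1+2m/|t|\}$. Thus
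\[
2|D|\le1+\Bigl|\sum_{l\in J}(-1)^{\lfloor(t+1)l+c\rfloor}\Bigr| .
\]
Apply \ref{F:et} to $y_l=((t+1)l+c)/2$ and the arc $[0,\frac12)$, and sum the geometric series. For every positive integer $M\ge|J|$, we obtain
\begin{equation}\label{eq:disc}
|D|\le C_0\,U_M(t),\qquad U_M(t)\coloneqq\sum_{j=1}^M\frac1j\cdot\frac1{M^{-1}+\dist(j(t+1)/2,\Z)},
\end{equation}
with an absolute constant $C_0$. The function $U_M$ does not depend on $\theta$. It is $2$-periodic and satisfies
\begin{equation}\label{eq:U}
U_M\ge\tfrac23,\qquad\int_0^2U_M\lesssim\log^2(2M),\qquad U_M(t)\le2U_M(t')\ \text{ if }|t-t'|\le M^{-2}.
\end{equation}

\textbf{$\blacktriangleright$ Step 2.} The common points.

For each $s\in\{1,2,4,\dots\}$ with $s\le6m$, set $M_s\coloneqq\lceil10m/s\rceil$ and $\ell_s\coloneqq s^{5/4}/(16m)^2$. Since $M_s\le16m/s$, we have $\ell_s\le M_s^{-2}\le1$. For each such $s$ and each $t'\in\ell_s\Z\cap[-2s,2s]$, put $\lceil2C_0U_{M_s}(t')\rceil$ copies of $(t',0)$ into $Z$. By \eqref{eq:U},
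\[
|Z|\lesssim\sum_s\frac1{\ell_s}\int_{-3s}^{3s}U_{M_s}\lesssim m^2\log^2m\sum_ss^{-1/4}\lesssim m^2\log^2m .
\]

\textbf{$\blacktriangleright$ Step 3.} The projections.

We claim that, for $|\theta|<\pi/2$,
\begin{equation}\label{eq:Winf}
W_\infty\bigl(\pi_\theta(X\cup Z),\pi_\theta(Y\cup Z)\bigr)\le\eta\coloneqq m^{-2}(\cos\theta)^{-1/4}.
\end{equation}
If $\cos\theta<1/m$, it suffices to pair $x_{2k-1,l}$ with $x_{2k,l}$ and to leave $Z$ in place.

Suppose that $\cos\theta\ge1/m$, and let $\tau=t\cos\theta$ be a point at which $D\ne0$. Then $|\tau|\le3$. The least power of two $s\ge\max\{1,|t|\}$ satisfies $s\le6/\cos\theta\le6m$. We have $|J|\le m$ if $s=1$, and $|J|\le1+4m/s$ otherwise, so $|J|\le M_s$. The interval $(t,t+\ell_s]$ contains a number $t'\in\ell_s\Z\cap[-2s,2s]$. By \eqref{eq:disc} and \eqref{eq:U}, the point $(t',0)$ has multiplicity at least $|D|$ in $Z$. Its projection lies in $(\tau,\tau+\ell_s\cos\theta]$, and $\ell_s\cos\theta\le\eta$ because $s\le6/\cos\theta$. Lemma~\ref{lem:relay} now gives \eqref{eq:Winf}.

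Finally, $(\cos\theta)^{-1/4}$ is square integrable on $(-\pi/2,\pi/2)$. Hence \eqref{eq:Winf} gives $\Sigma_p(X\cup Z,Y\cup Z)\lesssim|X\cup Z|^{1/p}m^{-2}$ for $1\le p\le2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Lemma~\ref{lem:transfer}, applied to two single points, gives $c_{p,N}\le2\sqrt2$. We may therefore assume that $N$ exceeds an absolute constant.

For item~(1), let $X=\{(0,0)\}$ and $Y=\{(1,0)\}$, and let $Z$ consist of $N-1$ equally spaced points on the circle $|z|=3$. Set $\eta=6\pi/(N-1)\le1$. For $|t|\le1$, the points of the circle that project into $(t,t+\eta]$ include a half-open arc of length $\eta$, and hence a point of $Z$. By Lemma~\ref{lem:relay}, $\Sigma_p(X\cup Z,Y\cup Z)\le\eta^{1-1/p}$. On the other hand, $W_p(X\cup Z,Y\cup Z)\ge1$. Lemma~\ref{lem:transfer} gives $c_{p,N}\lesssim N^{-(1-1/p)}$.

For items~(2) and~(3), choose $m\asymp\sqrt N/\log N$ so that $|X\cup Z|\le N$ in Proposition~\ref{prop:board}. Lemma~\ref{lem:transfer} gives $c_{p,N}\lesssim m^{-1}\log^2m\lesssim N^{-1/2}\log^3N$.
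\end{proof}

\section{Approximation by metrics and by CND functions}
\label{sec:approx}

For $p>1$, one may try to replace $\sS_p$ on $\DN$ by a comparable function with better properties. The two previous sections show how much this costs. Let $\Lambda^{\mathrm{met}}_{p,N}$ be the infimum of the numbers $\Lambda$ such that $\sS_p\le f\le\Lambda\,\sS_p$ for some metric $f$ on $\DN$. Define $\Lambda^{\mathrm{CND}}_{p,N}$ in the same way, with $f$ a CND function.

\begin{theorem}[\textbf{The cost of restoring the two properties}]
\label{thm:approx}
For $p\in(1,\infty)$ and $N\ge2$,
\[
\Lambda^{\mathrm{met}}_{p,N}\asymp_pN^{1-1/p},\qquad
N^{1-1/p}\lesssim_p\Lambda^{\mathrm{CND}}_{p,N}\lesssim(N\log N)^{1-1/p}.
\]
The last bound is achieved by a multiple of $\sS_1$.
\end{theorem}

\begin{proof}
In both cases $\sqrt f$ satisfies the triangle inequality. With $A=\{(-1,1)\}$ and the diagrams $B_N$ of Theorem~\ref{thm:collapse},
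\[
0<\sS_p(A,\emptyset)\le f(A,\emptyset)\le2f(A,B_N)+2f(\emptyset,B_N)\lesssim_p\Lambda N^{-(1-1/p)},
\]
which proves the lower bounds.

For the metric, take $f(A,B)\coloneqq(\E\,W_1(\pi_\theta P,\pi_\theta Q)^p)^{1/p}$. Comparing the $\ell^1$ and $\ell^p$ norms of $(\delta_j(\theta))_j$ gives $\sS_p\le f\le(2N)^{1-1/p}\sS_p$. In particular, $f$ separates diagrams, by Theorem~\ref{thm:main}. As in \cite[Lemma~3.10]{UP}, we have $F_{\pi_\theta P}-F_{\pi_\theta Q}=g_A-g_B$ with $g_A\coloneqq F_{\pi_\theta A}-F_{\pi_\theta\iota A}$. Thus $f(A,B)$ is the norm of $g_A-g_B$ in $L^p_\theta(L^1_t)$, and $f$ is a metric.

Finally, \eqref{eq:interp} and Corollary~\ref{cor:log} give $\sS_p\lesssim(\log N)^{1-1/p}\sS_1$, while Hölder's inequality gives $\sS_1\le(2N)^{1-1/p}\sS_p$. Since $\sS_1$ is CND, the last bound follows.
\end{proof}

\section{Concluding remarks}

The lower constant in the metric equivalence of \cite{CCO,UP} decays with exponent $\max\{1/2,\,1-1/p\}$ instead of $2$, and for $p\ge2$ its order is now known up to absolute constants. On the side of kernels, the order $p=1$ is the only one from which a nonconstant positive definite kernel can be obtained by applying a continuous function. For every other order, $\SW_1$ and $\RW_1$ are also the best CND substitutes, up to a logarithm.

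We leave two questions open. The first is to find the exact order of $c_{p,N}$ for $1\le p<2$. The second is whether the logarithm in Corollary~\ref{cor:log} can be removed. A positive answer would give $d_2\lesssim\SW_1$ on all finite diagrams and would close the gap in Theorem~\ref{thm:approx}.

\end{document}
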